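# Critical Observation Times for Partially Observed Diffusions with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much data is needed to estimate the parameters of a partially observed diffusion with small noise intensity $\varepsilon$, with no identifiability assumption. The data are either one long record of a system which settles at a stable rest point, or many short records of a system with arbitrary dynamics. For sample sizes polynomial in $1/\varepsilon$, an explicit distance between cumulants decides whether two observation laws are contiguous or asymptotically singular. In an analytic model, every analytic function of the parameter has a critical exponent $r$, rational or infinite. Its MLE is uniformly consistent if the sample size is much larger than $\varepsilon^{-r}$, and otherwise no estimator is. We also find the limiting error in a binary detection problem, and show that one generic scalar sensor reveals the Taylor coefficients of order $j$ of an $m$-dimensional system, with $r\le j+6+6\log_2 m$.

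**Key words:** Parameter estimation, nonlinear filtering, identifiability, cumulants.

**Subject classifications:** 62F12, 62M05, 93E11, 93E12

## 1 Introduction

In this paper we give a necessary and sufficient condition for uniform consistency of the Maximum Likelihood Estimator (MLE) when a diffusion with small noise is partially observed.

James and Le Gland [9] proved consistency on a fixed time interval, provided the output of the limiting deterministic system determines the parameter. Asymptotic normality is treated in Kutoyants [16] and Le Gland and Wang [17], and the limit of the posterior without identifiability in Joannides and Le Gland [12]. For fixed noise and long records, see Ekren and Nadtochiy [6].

Deterministic identifiability often fails. A system at rest has a constant output, and all other information about it lies in the fluctuations. That noise can identify further parameters is known from the linear noise approximation (Komorowski et al. [15]) and from moment equations for special models (Browning et al. [3]). The questions addressed here are which parameters the noise reveals, how long this takes, and whether the MLE finds them.

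We replace the deterministic output by a sequence of deterministic kernels, of which it is the first, and use them to define a distance $D$ between parameters. We prove that two observation laws are contiguous when $D$ is bounded and separate when $D\to\infty$. For analytic models, the error of the MLE, measured by $D$, has Gaussian tails. No rank condition is needed. The result is a sharp threshold $\varepsilon^{-r}$ for the sample size, where $r$ may be fractional.

Our result was suggested in part by the relation between likelihood and moments for independent samples of a weak signal, see Bandeira, Niles-Weed and Rigollet [2], Katsevich and Bandeira [13], and Balanov, Bendory and Edidin [1], who prove rate optimality of the MLE in that setting. Here the fluctuations of the signal are as large as the observation noise, and the data may be one dependent record, too long for a direct expansion of its likelihood. Our proof combines Wiener chaos expansions on windows, the coupling of filters of Kleptsyna and Veretennikov [14] and Douc et al. [4], and the method of Ibragimov and Has'minskii [8].

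As applications, we solve a detection problem in which the two hypotheses have the same linear noise approximation, and we prove that $r$ is finite for a generic system with a single sensor. We do not treat superpolynomial sample sizes, or long records near attractors other than points.

## 2 Maximum Likelihood Estimation

Write $\delta=\sqrt\varepsilon$. As in [9], the signal $X\in\mathbf R^m$ and the observation $Y\in\mathbf R^d$ satisfy
$$dX_t=b_\theta(X_t)\,dt+\delta\,dW_t,\qquad dY_t=h_\theta(X_t)\,dt+\delta\,dV_t,\qquad Y_0=0 .$$
Here $W,V$ are standard Wiener processes, $X_0$ has density proportional to $\exp\{-S_0^\theta/\varepsilon\}$, and the three are independent. The parameter set $\Theta$ is a compact subset of an open ball $B\subset\mathbf R^p$. We always assume

**(H1)** $b_\theta$, $h_\theta$ and $\nabla^2S^\theta_0$ are bounded on $B\times\mathbf R^m$, with all their derivatives in $(\theta,x)$, and $\nabla^2S_0^\theta\ge cI>0$. The minimum of $S_0^\theta$ is $0$, attained at a point $x_0^\theta$ with bounded derivatives in $\theta$.

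The deterministic system is $\dot x^\theta_t=b_\theta(x^\theta_t)$, $\dot y^\theta_t=h_\theta(x_t^\theta)$, started at $x_0^\theta$. We consider two designs, each with a *sample size* $s=s_\varepsilon$ such that $s\le\varepsilon^{-a}$ for some fixed but arbitrary $a$.

**(R)** We observe $s$ independent records of $Y$ on a fixed interval $[0,T]$.

**(L)** We observe one record on $[0,T]$, with $T=s\to\infty$. For every $\theta\in\Theta$, $x_t^\theta$ converges to a rest point $x^\theta_\infty$ at which the eigenvalues of $\nabla b_\theta$ have negative real parts.

No global stability is required. Where stated, we also assume

**(H2)** $\Theta$ is semianalytic (a box, for instance), and $b,h,S_0$ are real analytic in $(\theta,x)$ near the closure of the set of points $(\theta,x_t^\theta)$.

Let $P_\theta$ be the law of the data, and $p_\theta$ its density with respect to Wiener measure of variance $\varepsilon$. The true parameter is $\alpha$, and $Z_\theta=p_\theta/p_\alpha$. Set
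$$q=4p,\qquad \rho(\theta,\theta')=\|p_\theta^{1/q}-p_{\theta'}^{1/q}\|_{L^q}.$$
Throughout, $\varepsilon$ is small, and $c,C>0$ do not depend on $\varepsilon$, $s$ or the parameters. The next lemma is proved in the Appendix.

**Lemma 2.1** *We have $\rho(\theta,\theta')\le Cs\varepsilon^{-1}|\theta-\theta'|$, and $\theta\mapsto p_\theta$ has a continuous version.*

An MLE $\hat\theta$ is any measurable maximizer of this version over $\Theta$.

## 3 Deterministic Identifiability of Higher Order

Fix $\theta$ and omit it. Put $\beta(t,\cdot)=b$ for $t\ge0$. For $t<0$ put $\beta(t,\cdot)=-\frac12\nabla S_0$ and $x_t=x_0$. The law of $X_0$ is invariant for the diffusion with this second drift. In both designs, the transition matrix $\Phi$ of $A_t=\nabla\beta(t,x_t)$ satisfies
$$|\Phi(t,u)|\le Ce^{-c(t-u)},\qquad -\infty<u\le t\le T. \tag{3.1}$$
In design (L), this bound and the exponential convergence of $x_t$ persist under small changes of $\theta$, so they are uniform on $\Theta$.

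With $W$ two-sided, solve $dX=\beta\,dt+\delta\,dW$ by a formal series $x_t+\sum_{j\ge1}\delta^jX^{(j)}_t$, as in Freidlin and Wentzell [7, Chapter 2]. Thus $X_t^{(1)}=\int_{-\infty}^t\Phi(t,u)\,dW_u$, and for $j\ge2$
$$X_t^{(j)}=\int_{-\infty}^t\Phi(t,u)\sum_{i\ge2}\frac1{i!}\sum_{j_1+\dots+j_i=j}\nabla^i\beta(u,x_u)\big(X_u^{(j_1)},\dots,X_u^{(j_i)}\big)\,du. \tag{3.2}$$
Let $h_t^{(j)}$ be the coefficient of $\delta^j$ when the series is substituted in $h$. For $n\ge1$, $l\ge0$ define
$$c_{n,l}(t_1,\dots,t_n)=\sum_{j_1+\dots+j_n=2(n-1+l)}\operatorname{cum}\big(h^{(j_1)}_{t_1},\dots,h^{(j_n)}_{t_n}\big).$$
These kernels are obtained by quadratures from the Taylor coefficients along the deterministic trajectory. In particular $c_{1,0}=\dot y$, and $c_{2,0}$ is the covariance in the linear noise approximation. In design (L), a bar denotes the same objects computed with $\beta=b$ and $x_t=x_\infty$ for all $t\in\mathbf R$. The kernels $\bar c_{n,l}$ are translation invariant.

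**Lemma 3.1** *(i) $h_t^{(j)}$ has bounded moments of every order. It is within $Ce^{-cu}$, in $L^2$, of its conditional expectation given the increments of $W$ on $[t-u,t]$.*

*(ii) $\operatorname{cum}(h^{(j_1)}_{t_1},\dots,h^{(j_n)}_{t_n})=O(e^{-c(\max t_i-\min t_i)})$. It vanishes unless $\sum j_i-2(n-1)$ is even and nonnegative.*

*(iii) In design (L), $|c_{n,l}-\bar c_{n,l}|\le Ce^{-c\max t_i}$ on $\mathbf R_+^n$.*

PROOF. By (3.1), (3.2) and induction, $h_t^{(j)}$ is a sum of integrals of products of $j$ coordinates of $X^{(1)}$, taken at times $u_1,\dots,u_j\le t$. The integrating measures are deterministic, and give variation at most $Ce^{-cu}$ to $\{\min u_i\le t-u\}$. This proves (i).

The bound in (ii) follows by applying (i) across the largest gap between the $t_i$, since a joint cumulant of two independent families vanishes. A cumulant of $n$ products of centered Gaussian variables is a sum over the pairings which connect the products [10]. Such a pairing has at least $n-1$ pairs, which completes (ii).

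Induction in (3.2) also gives $\|h_t^{(j)}-\bar h_t^{(j)}\|_k\le Ce^{-ct}$ for each $k$. Hence $|c_{n,l}-\bar c_{n,l}|\le Ce^{-c\min t_i}$. The geometric mean of this bound and that of (ii) gives (iii). □

For a large integer $N$ and an interval $J$, set
$$\kappa_n^\theta=\sum_{l:\ n+2l\le N}\delta^{\,n-2+2l}c^\theta_{n,l},\qquad D_J(\theta,\alpha)^2=\sum_{n\le N}\|\kappa_n^\theta-\kappa_n^\alpha\|^2_{L^2(J^n)} .$$
The *cumulant distance* is $D=\sqrt s\,D_{[0,T]}$ in design (R), and $D=D_{[0,T]}$ in design (L). Increasing $N$ changes $D$ by $O(\sqrt s\,\delta^{N-1})$, which is $o(1)$ once $N\ge a+2$. We always take $N$ at least this large. Constants may depend on $N$.

**Definition 3.2** *A function $\psi$ on $\Theta$ is* identifiable with sample size $s$ *if, for every $\zeta>0$,*
$$\inf\{D(\theta,\alpha):|\psi(\theta)-\psi(\alpha)|\ge\zeta\}\xrightarrow{\varepsilon\downarrow0}\infty .$$

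The next theorem describes the geometry of $D$. We put $\varepsilon^\infty=0$.

**Theorem 3.3** *Assume (H2).*

*(i) For $0<u\le R$, a $D$-ball of radius $R$ in $\Theta$ can be covered by $C(R/u)^p$ balls of radius $u$.*

*(ii) Let $\psi$ be a vector valued function, analytic near $\Theta$. There is a number $r=r(\psi)\ge0$, rational or infinite, such that for every polynomially bounded $s\to\infty$, $\psi$ is identifiable with sample size $s$ if and only if $s\varepsilon^r\to\infty$.*

PROOF. We first find maps $f,g$ into Euclidean spaces, analytic near $[0,1]\times\Theta$, such that
$$\varepsilon D^2\asymp|\Delta f|^2+s|\Delta g|^2, \tag{3.3}$$
where $\Delta f=f(\delta,\theta)-f(\delta,\alpha)$, and similarly for other functions.

The construction above and the bounds of Lemma 3.1 extend to complex $\theta$ near $\Theta$. Therefore $F=\delta(\kappa_n^\theta-\kappa_n^\alpha)_{n\le N}$ is analytic in $(\delta,\theta,\alpha)$ with values in a Hilbert space. In design (R) this space is $\bigoplus L^2([0,T]^n)$, and Lemma A.1 gives (3.3) with $f=0$.

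In design (L), regard $F$ as the pair $(F-\bar F,\bar F)$ in $\bigoplus L^2(\mathbf R_+^n)\oplus\bigoplus L^2(\mathbf R^{n-1})$, with norm $\|F\|$. Integrals of $F$ against compactly supported functions on $\mathbf R_+^n$ separate the points of this space, because a nonzero translation invariant kernel is not in $L^2(\mathbf R^n_+)$. Lemma A.1, applied to $F$ and to $\bar F$, gives finitely many such functionals with
$$\|F\|\asymp\sum|\varphi_iF|,\qquad \|\bar F\|\asymp\sum|\varphi_i\bar F| .$$
Let them be supported in $[0,T_0]^n$, and let $\|\cdot\|_T$ be the norm of $\bigoplus L^2([0,T]^n)$. For $T\ge T_0$ we get $\|F\|\le C\|F\|_T$, and by translation invariance $\|\bar F\|_T^2\asymp T\|\bar F\|^2$. Since $\|F-\bar F\|_T\le\|F\|$, it follows that $\|F\|_T^2\asymp\|F\|^2+T\|\bar F\|^2$. This is (3.3).

We use two facts about globally subanalytic families.

(a) In such a family of sets of dimension at most $p$, the part of any member in a ball of radius $R$ is covered by $C(R/u)^p$ balls of radius $u\le R$, with $C$ depending only on the family. This is the entropy bound of [18, Chapter 3], with the uniform bound on numbers of components [5].

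(b) If $\mu(\delta,R)$ is globally subanalytic, then for each $R$ either $\mu=0$ for all small $\delta$, or $\mu\sim c(R)\delta^{2r(R)}$ with $c(R)\ne0$. The exponents $r(R)$ range over a finite set of rationals [5].

*Proof of (i):* Apply (a) to the images of $\Theta$ under $\delta^{-1}(f,\sqrt s\,g)$, indexed by $(\delta,s)$.

*Proof of (ii):* For $R\ge1$ apply (b) to
$$\mu(\delta,R)=1\wedge\inf\{\varepsilon^{-1}|\Delta g|^2:\ |\Delta\psi|\ge1/R,\ |\Delta f|^2\le R\varepsilon\}.$$
Let $r_N$ be the largest exponent, counted as $\infty$ if $\mu$ vanishes. Since $s\to\infty$, (3.3) shows that $\psi$ is identifiable if and only if $s\mu(\delta,R)\to\infty$ for all $R$, that is, $s\varepsilon^{r_N}\to\infty$. Testing with $s=\varepsilon^{-a}$, $0<a\le N-2$, shows that $r_N\wedge(N-2)=r_{N'}\wedge(N-2)$ for $N'>N$. So $r_N$ is eventually constant or tends to $\infty$. Take $r=\lim r_N$. □

**Remark 3.4** The exponent cannot be found by comparing fixed pairs of parameters. In design (L), let $\Theta=[0,1]^2$, $\psi=\theta_2$, $S_0=x^2+z^2$, and near the origin
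$$b=-(x,z),\qquad h_\theta=(1+\theta_1^4)x-\theta_1^3+\theta_2z^4 .$$
Then $\kappa_1=\delta^{-1}(\frac34\theta_2\varepsilon^2-\theta_1^3)$, $\kappa_2=\frac12(1+\theta_1^4)^2e^{-|t_1-t_2|}+O(\varepsilon^3)$, and $\kappa_n=O(\delta^{3n})$ for $n\ge3$. Every fixed pair is separated when $T\varepsilon^3\to\infty$. But the effect of $\theta_2$ on $\kappa_1$ is cancelled by a change of order $\varepsilon^2$ in $\theta_1^3$. The smallest resulting change in $\kappa_2$ has order $\varepsilon^{8/3}$. Hence $r=16/3$.

## 4 Consistency Threshold for MLE

We can now state our main result. An estimator of $\psi$ is *uniformly consistent* if it converges to $\psi(\alpha)$ in $P_\alpha$-probability, uniformly in $\alpha\in\Theta$.

**Theorem 4.1** *Consider either design, with $s\le\varepsilon^{-a}$ and $N$ large enough.*

*(i) For any $\theta_\varepsilon,\alpha_\varepsilon\in\Theta$, the laws $P_{\theta_\varepsilon}$ and $P_{\alpha_\varepsilon}$ are mutually contiguous if and only if $D(\theta_\varepsilon,\alpha_\varepsilon)$ is bounded. They are asymptotically singular if and only if $D(\theta_\varepsilon,\alpha_\varepsilon)\to\infty$.*

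*(ii) Under (H2), any MLE satisfies, for all $\alpha\in\Theta$ and $R\ge1$,*
$$P_\alpha\big(D(\hat\theta,\alpha)\ge R\big)\le Ce^{-cR^2}+\varepsilon^a .$$

*(iii) Under (H2), if $\psi$ is analytic and $s\to\infty$, the following are equivalent:*

- *$\psi(\hat\theta)$ is uniformly consistent;*
- *some estimator of $\psi$ is uniformly consistent;*
- *$s\,\varepsilon^{r(\psi)}\to\infty$.*

For one record of fixed length, $D\ge\delta^{-1}\|\dot y^\theta-\dot y^\alpha\|_{L^2}-o(1)$, so (ii) contains the consistency theorem of [9] for our analytic models.

The theorem also gives rates. Let $\omega(R)=\max\{|\psi(\theta)-\psi(\alpha)|:D\le R\}$. By (ii), the error of $\psi(\hat\theta)$ exceeds $\omega(R)$ with probability at most $Ce^{-cR^2}+o(1)$. By (i), every estimator has error at least $\omega(R)/2$ with probability bounded below, for some parameter.

We write $\mathfrak n$ for any bound $C\varepsilon^{e(N)}$ such that $e(N)\to\infty$ as $N\to\infty$, and call it *negligible*. This class is stable under fixed positive powers and under multiplication by fixed powers of $s/\varepsilon$. The proof rests on the following lemma, which does not use (H2).

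**Lemma 4.2** *Uniformly in $\theta,\alpha\in\Theta$, with $D=D(\theta,\alpha)$,*

*(i) $E_\alpha Z_\theta^{1/2}\le e^{-cD^2}+\mathfrak n$,*

*(ii) $\rho(\theta,\alpha)\le CD+\mathfrak n$,*

*(iii) $\log Z_\theta$ is tight under $P_\alpha$, as $\varepsilon\downarrow0$, if $D$ stays bounded.*

We deduce the theorem first, and then turn to the lemma.

PROOF OF THEOREM 4.1. If $D$ is bounded, Lemma 4.2 (iii), used in both directions, gives mutual contiguity. If $D\to\infty$, Lemma 4.2 (i) gives singularity. The converses follow by passing to subsequences.

For (ii), let $\Theta_R=\{R\le D(\theta,\alpha)\le2R\}$. For every $u\le1$ this set has a $u$-net for $\rho$ with at most $C(R/u)^{2p}$ points. If $u\ge2\mathfrak n$, this follows from Lemma 4.2 (ii) and Theorem 3.3 (i). If $u<2\mathfrak n$, then $u\le\varepsilon/s$, and it follows from Lemma 2.1.

The increments of the continuous process $Z_\theta^{1/q}$ have $L^q(P_\alpha)$ norm $\rho$. Chain along the nets of radii $2^{-k}u$, $k\ge0$. Since $2p/q=1/2$, the supremum of $Z_\theta^{1/q}$ over $\Theta_R$ exceeds its maximum over the first net by a variable of $L^q$ norm at most
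$$C\sum_k(2^kR/u)^{1/2}\,2^{-k}u\le C(Ru)^{1/2}.$$
If $\hat\theta\in\Theta_R$, the supremum is at least $1$. By Markov's inequality and Lemma 4.2 (i),
$$P_\alpha(\hat\theta\in\Theta_R)\le C(R/u)^{2p}(e^{-cR^2}+\mathfrak n)+C(Ru)^{2p}.$$
The choice $u^q=e^{-cR^2}+\mathfrak n$ gives $CR^{2p}(e^{-cR^2}+\mathfrak n)^{1/2}$. Summing over $R,2R,4R,\dots$, and using $D^2\le Cs/\varepsilon$, proves (ii).

If $\psi$ is identifiable with sample size $s$, then $\psi(\hat\theta)$ is uniformly consistent by (ii). If not, then along a subsequence there are pairs with $|\Delta\psi|\ge\zeta$ and $D$ bounded. By (i), no estimator is consistent along both members. Theorem 3.3 (ii) now gives (iii). □

Let $U=Y/\delta$ and $L=\lceil1/\delta\rceil$. In design (L), cut $[0,T]$ into consecutive blocks $J_1,J_2,\dots$ with lengths in $[L,2L]$. In design (R), each record is a single block. Put $J_0=\emptyset$ and $J_i^+=J_{i-1}\cup J_i$. The intervals $J_i$ and $J_i^+$ are called *windows*. By Lemma 3.1 (ii),
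$$D_{[0,T]}^2-\mathfrak n\le\sum_iD^2_{J_i^+}\le2D_{[0,T]}^2 . \tag{4.1}$$
Define
$$S_t=\sum_{j=0}^{2N}\delta^{j-1}h_t^{(j)} .$$
By the same lemma, the $n$th cumulant of $S$ differs negligibly from $\kappa_n$ in $L^2(J^n)$, where $\kappa_n=0$ for $n>N$.

**Lemma 4.3** *(i) Outside an event of negligible probability, $|h(X_t)/\delta-S_t|\le\mathfrak n$ and $|(X_t-x_t)/\delta-X_t^{(1)}|\le1$ on $[0,T]$.*

*(ii) The law of $\dot U$ is within $\mathfrak n$, in total variation, of the law of $S+\dot V$. It is also within $\mathfrak n$ of a law under which the observations on $J_1^+,J_2^+,\dots$ form a 2-dependent sequence.*

PROOF. Start $X$ at time $-L$ from the law of $X_0$, with drift $\beta$. Outside a negligible event, $|X_{-L}-x_0|\le\delta^{1/2}$ and $|X_t^{(j)}|\le\delta^{-1/2}$ for $j\le2N$, $-L\le t\le T$. This holds because the suprema over unit intervals have bounded moments of every order.

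Let $e_t=X_t-x_t-\sum_{j\le2N}\delta^jX_t^{(j)}$. As long as $|e_t|\le\delta^{1/4}$, Taylor's formula and (3.2) give
$$|\dot e_t-A_te_t|\le C\delta^{1/4}|e_t|+C\delta^N .$$
By (3.1) and Gronwall's lemma, $|e_t|\le C(\delta^{1/2}e^{-c(t+L)}+\delta^N)$. So the level $\delta^{1/4}$ is never reached, and (i) follows.

Two shifts of white noise are at total variation distance at most the $L^2$ distance of the shifts. Conditioning on the signals gives the first claim of (ii). For the second, replace $S_t$ by its conditional expectation given the increments of $W$ on $[t-L,t]$, and use Lemma 3.1 (i). □

Let $p_\theta^J$ be the density of the increments of the observation on $J$, with $p_\theta^\emptyset=1$.

**Lemma 4.4** *The probability density $p^*_\theta=\prod_ip_\theta^{J_i^+}/p_\theta^{J_{i-1}}$ satisfies $\|p_\theta-p_\theta^*\|_{L^1}\le\mathfrak n$.*

PROOF. Only design (L) needs proof. Replace the conditional laws of the blocks one at a time. By the Markov property, it suffices to show that $E\|\pi-\pi'\|_{TV}\le\mathfrak n$. Here $\pi$ is the filter at the end of a block given the whole past, and $\pi'$ is the filter given that block only.

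Put $z_t=(X_t-x_t)/\delta$ and $du=dU-\delta^{-1}h(x_t)dt$. Then
$$dz=\tilde b(t,z)\,dt+dW,\qquad du=\tilde h(t,z)\,dt+dV,$$
where $|\tilde b|+|\tilde h|+|\partial_t\tilde h|\le C|z|$ and $|\nabla\tilde h|+|\nabla^2\tilde h|\le C$. Cut the block into $L$ steps of equal length in $[1,2]$. Let $z_0,\dots,z_L$ be the states at the division points, and $u_j$ the increment path of $u$ on step $j$.

With respect to Lebesgue and Wiener measure, the density of $(z_{j+1},u_j)$ given $z_j=z$ is
$$k_j(z,w)=\phi(w-z)\,E\exp\Big\{\int\tilde b\cdot d\xi+\int\tilde h\cdot du_j-\tfrac12\int(|\tilde b|^2+|\tilde h|^2)dt\Big\}.$$
Here $\phi\le1$ is the heat kernel, and the coefficients are evaluated along a Brownian bridge $\xi$ from $z$ to $w$. The function $E\tilde h(t,\xi_t)$ and its time derivative are $O(1+|z|+|w|)$. Jensen's inequality and an integration by parts therefore give
$$\log k_j(z,w)\ge-a_j(z,w),\qquad a_j(z,w)=C(1+|z|^2+|w|^2+\|u_j\|_\infty^2).$$
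Set $e_j=(a_j+\log k_j)(z_j,z_{j+1})\ge0$. We claim that
$$P\Big(\sum_je_j>C_1L\Big)\le\mathfrak n . \tag{4.2}$$

The sum of $|X^{(1)}|^2$ over the division points, and its integral over the block, are quadratic Gaussian functionals with mean and variance $O(L)$. By hypercontractivity they are at most $CL$ outside a negligible event. The same bound holds for the sum of the squared oscillations of $V$ on the steps, which are independent. By Lemma 4.3 (i), $\sum a_j+\int|z|^2dt\le CL$ outside a negligible event.

Let $G=\exp(M+\frac12\langle M\rangle)$ be the Girsanov density of $(z,u)$ on the block, where $M=\int\tilde b\cdot dW+\int\tilde h\cdot dV$. Both $G^{-1}\prod(k_j/\phi)$ and $\exp(M-\frac12\langle M\rangle)$ have expectation one. So $\sum\log k_j\le2L+\langle M\rangle$ with probability at least $1-2e^{-L}$. This proves (4.2).

Fix the observations. Let $\Pi,\Pi'$ be the laws of $(z_0,\dots,z_L)$ under the two conditionings. Each is proportional to an initial law times $\prod k_j$. For two paths $z,z'$ put
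$$K_j=k_j(z_j,z_{j+1})\,k_j(z_j',z'_{j+1}),\qquad m_j=K_j\wedge k_j(z_j,z'_{j+1})\,k_j(z_j',z_{j+1}).$$
Then $m_j\ge e^{-e_j-e_j'}K_j$. In the identity
$$\prod_jK_j=\prod_j(K_j-m_j)+\sum_j\Big(\prod_{i<j}(K_i-m_i)\Big)m_j\prod_{i>j}K_i ,$$
the $j$th term of the sum is unchanged when the paths are exchanged after index $j$. So it contributes nothing to the integral of $f(z_L)-f(z_L')$, for any bounded $f$. Hence, using convexity,
$$\|\pi-\pi'\|_{TV}\le E_{\Pi\otimes\Pi'}\prod_j(1-e^{-e_j-e'_j})\le E_{\Pi\otimes\Pi'}\exp\big\{-Le^{-\sum_j(e_j+e_j')/L}\big\}.$$
After averaging over the observations, each path has the true joint law with the observation on the block. Thus (4.2) applies to both, and $E\|\pi-\pi'\|_{TV}\le\exp(-Le^{-2C_1})+2\mathfrak n$. □

For a window $J$, let $Z_J=p_\theta^J/p_\alpha^J$. Let $K_J$ be the identity plus the operator with kernel $c_{2,0}^\alpha$ on $H=L^2(J;\mathbf R^d)$. Lemma 3.1 gives $I\le K_J\le CI$, so
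$$\sigma_J^2:=\sum_n\frac1{n!}\big\|(K_J^{-1/2})^{\otimes n}(\kappa_n^\theta-\kappa_n^\alpha)\big\|^2\asymp D_J^2 .$$

**Lemma 4.5** *(i) There is $c_0>0$ such that, if $D_J\le c_0$, some function $v_J$ of the observation on $J$ satisfies $|v_J|\le\frac12$ and*
$$P_\alpha(|Z_J-1-v_J|>\mathfrak n)+E_\alpha|v_J|^q+|E_\alpha v_J|\le CD_J^q+\mathfrak n,$$
$$|E_\alpha v_J^2-\sigma_J^2|\le C(D_J+\delta^{1/4})D_J^2+\mathfrak n .$$

*(ii) In all cases $E_\alpha Z_J^{1/2}\le e^{-cD_J^2}+\mathfrak n$. If $D_J$ is bounded, $\log Z_J$ is tight.*

Apart from negligible terms, the errors are small relative to $D_J$. This is what allows cancellations such as that of Remark 3.4.

PROOF. Put $\eta=\delta^{1/2}\asymp\delta\sqrt L$. Let $\gamma_\theta$ be the Gaussian law of $\dot U^0=\delta^{-1}h^{(0)}+h^{(1)}+\dot V$ on $J$. We use the standard facts on Wiener chaos in [10].

*Notation:* Let $\gamma$ be one of these laws, with covariance $K$, and let $I_n$ be the multiple integrals of the associated whitened process. For a series $F(\lambda)=\sum\langle F_n,\lambda^{\otimes n}\rangle$ on $H$, with $F_n$ symmetric, put
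$$F^\gamma=\sum I_n\big((K^{-1/2})^{\otimes n}F_n\big),\qquad\|F\|_\tau=\sum\tau^n\sqrt{n!}\,\|F_n\| .$$
The Laplace transform of the signed measure $F^\gamma\gamma$ is $F$ times that of $\gamma$. Hypercontractivity and the inequality $(n+k)!\le2^{n+k}n!\,k!$ give
$$\|F^\gamma\|_{L^k(\gamma)}\le\|F\|_{\sqrt k},\qquad\|FG\|_\tau\le\|F\|_{2\tau}\|G\|_{2\tau}.$$
On polynomials of bounded degree these norms are equivalent, and we write $|F|$ for one of them.

Let $e_N(x)=\sum_{k<N}x^k/k!$. If $g$ has degree at most two and $g(0)=0$, then $\|g^k\|_\tau\le k!\,(C_\tau|g|)^k$. So for $|g|$ small the series for $e^g$ converges, and $\|e^g-e_N(g)\|_\tau\le C|g|^N$.

Let $k_\theta=\sum_n\langle\kappa^\theta_n,\lambda^{\otimes n}\rangle/n!$. Write $k_\theta=g_\theta+w_\theta$, where $g_\theta$ collects the terms in $c_{1,0}$ and $c_{2,0}$. Then $|w_\theta|\le C\eta$.

*Expansion of one law:* We show that the law $P^J_\theta$ of $\dot U$ on $J$ satisfies
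$$\|P_\theta^J-e_N(w_\theta)^{\gamma_\theta}\gamma_\theta\|_{TV}\le\mathfrak n . \tag{4.3}$$
By Lemma 4.3 we may replace $P^J_\theta$ by the law $\tilde P$ of $\dot U^0+Q$, where $Q=\sum_{j=2}^{2N}\delta^{j-1}h^{(j)}$. Every $L^k$ norm of $\|Q\|_H$ is $O(\eta)$. By the Cameron–Martin formula given $W$, $d\tilde P/d\gamma_\theta=E(\mathcal E\mid U^0)$, where
$$\mathcal E=\exp\Big\{\int Q\cdot dV-\tfrac12\|Q\|^2\Big\}=\sum_kI_k^V(Q^{\otimes k})/k!\,.$$
Let $\mathcal E_N$ be the sum over $k<N$. Given $W$, the mean square of $\mathcal E1_{\|Q\|\le1}-\mathcal E_N$ is at most $e\|Q\|^{2N}$. Also $\mathcal E_N$ is a Wiener polynomial of degree at most $M=N(2N+1)$, and conditioning on $U^0$ preserves this property. So $f=E(\mathcal E1_{\|Q\|\le1}\mid U^0)$ is within $C\eta^N$, in $L^2(\gamma_\theta)$, of its projection on polynomials of degree at most $M$. The measure $\tilde P-f\gamma_\theta$ is positive, with mass $P(\|Q\|>1)\le\mathfrak n$.

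To identify the projection, let $F$ be a polynomial of degree at most $M$, of unit norm in $L^2(\gamma_\theta)$. The finite expansion
$$F(\dot U^0+Q)=\sum_k\langle\nabla^kF(\dot U^0),Q^{\otimes k}\rangle/k!$$
and Hölder's inequality bound $F$ in $L^2(\tilde P)$. Hence $|\int Ff\,d\gamma_\theta-\int F\,d\tilde P|\le\mathfrak n$.

The formal Laplace transform of $\tilde P$ is $e^{\tilde w}$ times that of $\gamma_\theta$, where $g_\theta+\tilde w$ is the cumulant series of $S$. So the functional $F\mapsto\int F\,d\tilde P$ is represented by $([e^{\tilde w}]_{\le M})^{\gamma_\theta}$, the bracket denoting truncation of the degree. Now $|[\tilde w]_{\le M}-w_\theta|\le\mathfrak n$, and $[e^{w_\theta}]_{\le M}=e_N(w_\theta)+O(\eta^N)$ since $M\ge N^2$. This proves (4.3).

*Proof of (i):* Let $\gamma=\gamma_\alpha$ and $\Delta=k_\theta-k_\alpha$, so that $|\Delta|\asymp D_J$ and $\|\Delta^\gamma\|_2=\sigma_J$. A prime denotes the part of degree at most two, and a double prime the rest. With $w=w_\alpha'-w_\theta'$,
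$$g_\theta-g_\alpha=\Delta'+w,\qquad w+w_\theta=w_\alpha+\Delta'',\qquad|w|+|\Delta''|\le C\eta .$$
Comparing Laplace transforms, the signed measure in (4.3) has density $(e^{\Delta'}e^we_N(w_\theta))^\gamma$ with respect to $\gamma$, provided $c_0$ is small. Moreover $e^we_N(w_\theta)=e_N(w+w_\theta)+O(\eta^N)$. So the densities of $P^J_\theta$ and $P_\alpha^J$ are within $\mathfrak n$, in $L^1(\gamma)$, of
$$f_\theta=\big(e^{\Delta'}e_N(w_\alpha+\Delta'')\big)^\gamma,\qquad f_\alpha=e_N(w_\alpha)^\gamma .$$
Both have integral one. The norm inequalities give, for every $k$,
$$\|f_\alpha-1\|_k\le C_k\eta,\qquad\|f_\theta-f_\alpha-\Delta^\gamma\|_q\le CD_J(D_J+\eta). \tag{4.4}$$
Set $v_J=(f_\theta-f_\alpha)/f_\alpha$ on $G=\{|f_\alpha-1|\le\eta^{1/2},\ |f_\theta-f_\alpha|\le\frac14\}$, and $v_J=0$ elsewhere. The first condition defining $G$ fails on a negligible set. So (4.4) gives
$$\int_{G^c}\big(|f_\alpha|+|f_\theta-f_\alpha|+|f_\theta-f_\alpha|^2\big)d\gamma\le CD_J^q+\mathfrak n .$$
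Expectations of bounded functions under $P_\alpha$ may be computed with $f_\alpha\gamma$, up to $\mathfrak n$. The moment bounds now follow from (4.4) and $\int(f_\theta-f_\alpha)d\gamma=0$. By Markov's inequality, the true densities are within $\mathfrak n$ of $f_\theta,f_\alpha$ off a negligible set. This gives the bound on $Z_J-1-v_J$.

*Proof of (ii):* If $D_J\le c_0$, with $c_0$ small, (i) gives $E_\alpha(Z_J^{1/2}-1)^2\ge cD_J^2-\mathfrak n$, and the inequality follows.

In general we compare with the Gaussian laws. For Gaussian laws with covariances between $I$ and $CI$, the explicit formulas show that the relative entropies, and minus the logarithm of the Hellinger affinity, are comparable to $|g_\theta-g_\alpha|^2$. By (4.3), $P_\theta^J$ is at most $(1+\eta^{1/2})\gamma_\theta$ plus a measure of negligible mass. If $D_J>c_0$, then $|g_\theta-g_\alpha|\asymp D_J$, so
$$E_\alpha Z_J^{1/2}\le(1+\eta^{1/2})e^{-cD_J^2}+\mathfrak n .$$
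The prefactor is absorbed by reducing $c$.

If $D_J$ is bounded, so are both relative entropies, and $\gamma_\theta,\gamma_\alpha$ are mutually contiguous. By (4.3), so are $P_\theta^J,P_\alpha^J$. This is the tightness of $\log Z_J$. □

PROOF OF LEMMA 4.2. For (i), choose the residue class of $i$ modulo 3 which maximizes $\sum D^2_{J_i^+}$. Discarding the observations outside these windows increases the affinity. By Lemma 4.3 (ii), the remaining affinity is the product of those of the windows, up to $\mathfrak n$. Apply Lemma 4.5 (ii) and (4.1), and multiply over the records.

For (ii), put $Z^*=p_\theta^*/p_\alpha^*$. Then $\log Z^*=\sum_J\pm\log Z_J$, a sum over the windows of all the records, and $\sum D_J^2\le3D^2$. Also
$$Z_\theta-Z^*=(p_\theta-p^*_\theta)/p_\alpha+Z^*(p_\alpha^*-p_\alpha)/p_\alpha .$$
By Lemma 4.4, $|Z_\theta-Z^*|\le\mathfrak n(1+Z^*)$ outside a $P_\alpha$-negligible event.

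Since $\rho\le2$, we may assume $D\le c_0$. By Lemma 4.5 (i), outside an event of probability $CD^q+\mathfrak n$,
$$\log Z^*=\Lambda+O(\mathfrak n),\qquad\Lambda=\sum_J\pm\log(1+v_J). \tag{4.5}$$
Each term is bounded, with mean $O(D_J^2+\mathfrak n)$ and $L^q$ norm $O(D_J+\mathfrak n)$. After a negligible change of law, $\Lambda$ splits into six sums of independent terms. The Marcinkiewicz–Zygmund inequality gives $\|\Lambda\|_q\le CD+\mathfrak n$. Thus
$$E_\alpha(1\wedge|Z_\theta-1|)^q\le CD^q+\mathfrak n .$$
The left side bounds the part of the integral $\rho^q$ over $\{p_\theta\le p_\alpha\}$. Exchanging $\theta$ and $\alpha$ proves (ii).

For (iii), let $D\le R$ and fix a small $c_1\le c_0$. At most $3R^2/c_1^2$ windows have $D_J>c_1$, and each contributes a tight term to $\log Z^*$. For the sum over the others, (4.5) holds outside an event of probability $Cc_1^2R^2+\mathfrak n$, with $\Lambda$ bounded in $L^2$. Since $c_1$ is arbitrary, $\log Z^*$ is tight, and so is $\log Z_\theta$. □

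## 5 Binary Detection

In this section $\Theta=\{0,1\}$, the design is (L), and (H2) is not needed. The detection problem with different deterministic outputs is discussed in [9, Section 5]. We assume instead that $c_{1,0}$ and $c_{2,0}$ are the same under both hypotheses, so that neither the deterministic system nor the linear noise approximation distinguishes them.

Let $r\ge1$ be the least value of $n-2+2l$ for which $\bar c^{\,1}_{n,l}\ne\bar c^{\,0}_{n,l}$, and suppose it is finite. On the hyperplane $\omega_1+\dots+\omega_n=0$, define the difference of polyspectra
$$B_{n,l}(\omega)=\int(\bar c^{\,1}_{n,l}-\bar c^{\,0}_{n,l})(t_1,\dots,t_{n-1},0)\,e^{-i\sum_{k<n}\omega_kt_k}\,dt .$$
Let $K(\omega)=I+\int\bar c_{2,0}(t,0)e^{-i\omega t}dt$, and
$$\mathcal I=\sum_{n-2+2l=r}\frac1{n!\,(2\pi)^{n-1}}\int\Big|\Big(\bigotimes_{k=1}^nK(\omega_k)^{-1/2}\Big)B_{n,l}(\omega)\Big|^2d\omega_1\cdots d\omega_{n-1}>0 .$$
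For $n=1$ there is no integration and $\omega_1=0$.

**Theorem 5.1** *If $T\varepsilon^r\to\tau\in(0,\infty)$, then under $P_0$*
$$\log(p_1/p_0)\Longrightarrow\mathcal N(-\tfrac12\tau\mathcal I,\ \tau\mathcal I).$$
*Consequently the least possible sum of the two error probabilities converges to $2P\big(\mathcal N(0,1)>\frac12\sqrt{\tau\mathcal I}\big)$.*

PROOF. By Lemma 3.1, $D$ is bounded and $\max_JD_J^2=O(L\varepsilon^r+\varepsilon)\to0$. So (4.5) and Lemma 4.5 give
$$\log(p_1/p_0)=\Lambda+o_P(1),\qquad E_0\Lambda=-\tfrac12\sum_J\pm\sigma_J^2+o(1).$$

For windows not containing $J_1$ we have $\sigma_J^2=\varepsilon^r|J|(\mathcal I+o(1))$, uniformly. To see this, replace the kernels by their stationary limits, and $K_J^{-1}$ by a polynomial in $K_J$. By exponential decay, the quadratic form of each leading kernel is then $|J|$ times its value per unit length on the whole line, plus $O(1)$. Parseval's identity gives this value. Finally let the polynomial approach $1/x$ uniformly on $[1,C]$.

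The remaining three windows contribute $o(1)$, and $\sum\pm|J|=T$. Hence $E_0\Lambda\to-\tau\mathcal I/2$.

Up to a negligible change of law, $\Lambda$ is a sum of 2-dependent terms. The sum of their variances is bounded, and the sum of their $q$th moments tends to zero. By the central limit theorem for such arrays, every limit law of $\Lambda$ is normal with mean $-\tau\mathcal I/2$. Contiguity forces $Ee^\Lambda=1$ in the limit, so the variance is $\tau\mathcal I$. The last claim follows from the Neyman–Pearson lemma. □

## 6 Identification with a Single Sensor

In this section $d=1$, the design is (L), and (H2) holds. Translations and orthogonal transformations of the state space leave the law of $Y$ unchanged. We therefore put the rest point at the origin, and let $\psi_j(\theta)$ be the pair of Taylor polynomials of degree $j$ of $b_\theta,h_\theta$, modulo $O(m)$. It is represented by a finite set of invariant polynomials which separate the orbits.

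**Theorem 6.1** *(i) For each $m$ there is a nonzero polynomial $G$ in finitely many Taylor coefficients of $(b,h)$ at the rest point such that, if $G$ does not vanish on $\Theta$, then for all $j\ge1$*
$$r(\psi_j)\le j+6+6\log_2m .$$

*(ii) Suppose two points of $\Theta$ have the same $S_0$, start at the rest point, and have the same Taylor polynomials of degree $j-1$, but different $\psi_j$. Then $r(\psi_j)\ge j-1$.*

The stationary covariance $\bar c_{2,0}$ depends on only $2m$ numbers, while $(\nabla b(0),\nabla h(0))$ has $m(m+3)/2$ degrees of freedom modulo $O(m)$. So for $m\ge2$ even the linear part is identified only through non-Gaussian fluctuations.

The proof extracts new observables from iterated quadratic variations, an idea from filtering with perfect observations, see Joannides and Le Gland [11]. Put $\Gamma(f,g)=\nabla f\cdot\nabla g$. A *tree* is an expression built from $h$ by iterating $\Gamma$. Its *leaves* are the occurrences of $h$.

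**Lemma 6.2** *Let $k=4+3\lfloor\log_2m\rfloor$. There are $m$ trees with at most $k$ leaves whose gradients at $0$ are linearly independent for some polynomial $h$.*

PROOF. The case $m=1$ is trivial. Otherwise use coordinates $(z,x)\in\mathbf R\times\mathbf R^{m-1}$ and a small parameter $\zeta$. Take $h=z+Q$, where $Q$ is a quadratic form in $(x,\zeta)$ with coefficients polynomial in $z$. Every tree $f\ne h$ is then a constant, plus such a form $Q_f$, plus terms of degree at least four in $(x,\zeta)$. For $f,g\ne h$,
$$Q_{\Gamma(h,h)}=2\partial_zQ+|\nabla_xQ|^2,\qquad Q_{\Gamma(h,f)}=\partial_zQ_f+\nabla_xQ\cdot\nabla_xQ_f,$$
$$Q_{\Gamma(f,g)}=\nabla_xQ_f\cdot\nabla_xQ_g .$$
Let $f_1=\Gamma(h,h)$, $f_2=\Gamma(h,f_1)$ and $f_3=\Gamma(h,f_2)$. Then $Q_{f_i}$ is $2\partial_z^iQ$ plus terms involving lower $z$-derivatives. So we can arrange that, at $z=0$,
$$Q_{f_1}=\tfrac12x\cdot M_1x,\qquad Q_{f_2}=\tfrac12x\cdot M_2x,\qquad Q_{f_3}=\zeta\,e_1\cdot x,$$
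for any symmetric matrices $M_1,M_2$. The tree $\Gamma(f_{i_1},\Gamma(\cdots\Gamma(f_{i_n},f_3)))$ has at most $3n+4$ leaves. Its gradient at $0$ is $\zeta(0,M_{i_1}\cdots M_{i_n}e_1)+O(\zeta^2)$.

Take for $M_1$ and $M_2$ the adjacency matrices of the edges $\{i,2i\}$ and $\{i,2i+1\}$ respectively, in the binary tree on $\{1,\dots,m-1\}$. The word which describes the path from $1$ to $i$ has length $\lfloor\log_2i\rfloor$. It sends $e_1$ to $e_i$ plus a combination of vertices of smaller depth. These $m-1$ vectors form a basis. Since $\nabla h(0)=(1,0)+O(\zeta)$, adding the tree $h$ and taking $\zeta\ne0$ small completes the proof. □

PROOF OF THEOREM 6.1. Let $F:\mathbf R^m\to\mathbf R^m$ consist of the trees of Lemma 6.2. Let $A=\nabla b(0)$, let $A\Sigma+\Sigma A^*+I=0$, and put $v=\Sigma\nabla h(0)$. Take for $G$ the product of $\det\nabla F(0)$ and the numerator of the rational function $\det(v,Av,\dots,A^{m-1}v)$. The latter is nonzero when $A$ is diagonal with distinct negative entries and $\nabla h(0)=(1,\dots,1)$. Thus $G\not\equiv0$.

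We claim that, where $G\ne0$, the kernels $\bar c_{n,0}$ with $n\le j+2k$ determine $\psi_j$. Granting this, compactness shows that if $|\Delta\psi_j|\ge\zeta$, then $\|\Delta\bar c_{n,0}\|\ge c$ for some $n\le j+2k$. By Lemma 3.1, $D^2\ge cT\varepsilon^{j+2k-2}$. Hence $r\le j+2k-2$, which is (i).

For smooth $f_1,\dots,f_n$, let $[f_1(t_1),\dots,f_n(t_n)]$ be the coefficient of $\varepsilon^{n-1}$ in the joint cumulant of the formal series $f_i(\bar X_{t_i})$. As in Lemma 3.1, no lower power occurs. Itô's formula holds coefficientwise for these series.

*Recovery of trees:* Let $*$ stand for any further arguments. Along partitions $(u_i)$ of $[t,t']$ with vanishing mesh,
$$\int_t^{t'}[\Gamma(f,g)(u),*]\,du=\lim\sum_i[f(u_{i+1})-f(u_i),\ g(u_{i+1})-g(u_i),\ *].$$
Indeed, $\sum\Delta_if\,\Delta_ig\to\varepsilon\int\Gamma(f,g)(\bar X_u)\,du$ coefficientwise in $L^2$. Further, $\operatorname{cum}(\Delta_if\Delta_ig,*)-\operatorname{cum}(\Delta_if,\Delta_ig,*)$ is a finite sum of terms $E(\Delta_if\,\Xi)E(\Delta_ig\,\Xi')$, with fixed square integrable $\Xi,\Xi'$. Their sum over $i$ tends to zero, by orthogonality of the martingale increments. By induction, any bracket of trees with $n$ leaves in all is determined by $\bar c_{n,0}$.

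*Recovery of a chart:* Let $\lambda=\sum_{i\le m}w_i\lambda_i$, with $\lambda_i$ continuous and compactly supported in $(-\infty,0)$. Define the formal series in $w\in\mathbf R^m$
$$m_f(t)=\sum_{n\ge0}\frac1{n!}\int[f(t),h(u_1),\dots,h(u_n)]\,\lambda(u_1)\cdots\lambda(u_n)\,du .$$
In the identity
$$\operatorname{cum}(fg,*)=\operatorname{cum}(f,g,*)+\sum_I\operatorname{cum}(f,*_I)\operatorname{cum}(g,*_{I^c}),$$
the first term on the right has higher order in $\varepsilon$. Hence $m_{fg}=m_fm_g$. By Taylor's formula, $m_f(0)=f(\xi)$, where $\xi=(m_{x_i}(0))_{i\le m}$ has no constant term. Itô's formula gives $\partial_tm_f=m_{b\cdot\nabla f}$ for $t\ge0$.

The linear part of $\xi$ is $\int e^{-Au}v\,\lambda(u)\,du$. Since $G\ne0$, we can choose the $\lambda_i$ so that this is an invertible function of $w$.

Now let $(b',h')$ be a second system with the same $\bar c_{n,0}$ for $n\le j+2k$. Write $\equiv$ for equality up to and including degree $j$. For every tree $f$ with at most $2k$ leaves,
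$$f'(\xi')\equiv f(\xi),\qquad(b'\cdot\nabla f')(\xi')\equiv(b\cdot\nabla f)(\xi).$$
In particular $F'(\xi')\equiv F(\xi)$. So $\chi=F'^{-1}\circ F$ is a local diffeomorphism fixing $0$, and $\xi'\equiv\chi(\xi)$. Since $\xi$ is invertible, the relations for $h$, for $\Gamma(F_i,F_{i'})$ and for $b\cdot\nabla F_i$ become
$$h'\circ\chi\equiv h,\qquad\nabla\chi\,\nabla\chi^*\equiv I,\qquad b'\circ\chi\equiv\nabla\chi\;b .$$
The second shows that $O=\nabla\chi(0)$ is orthogonal. If the first nonlinear term of $O^*\chi$ had degree at most $j+1$, its symmetrized gradient would vanish. This is impossible, since such a vector field is affine. Hence $h'\circ O\equiv h$ and $b'\circ O\equiv Ob$, which proves the claim.

In (ii), the variables $h^{(i)}$ with $i<j$ are the same for the two parameters. So the cumulants of $S$ agree modulo $\delta^{j-1}$, and $D^2\le CT\varepsilon^{j-1}$. □

**Remark 6.3** We do not know whether the term $\log_2m$ is necessary.

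## A Appendix

We prove here a finiteness lemma used in Section 3, and Lemma 2.1.

**Lemma A.1** *Let $F$ be analytic near a compact set $K\subset\mathbf R^k$, with values in a Hilbert space. Let $\{\varphi_i\}$ be continuous linear functionals which separate the points of that space. Then finitely many of them satisfy $\|F\|\le C\sum_i|\varphi_iF|$ on $K$.*

PROOF. By compactness it suffices to work near a point $z_0$. The ring of analytic germs at $z_0$ is Noetherian, so the ideal $\mathcal J$ generated by all the $\varphi_iF$ is generated by finitely many. Sums below are over these.

Let $\varphi$ be any continuous linear functional. For each $n$, the Taylor coefficients of $F$ of order at most $n$ span a finite dimensional space, on which $\varphi$ agrees with a linear combination of members of the given family. So $\varphi F\in\mathcal J+\mathfrak m^{n+1}$ for all $n$, where $\mathfrak m$ is the maximal ideal. By Krull's intersection theorem, $\varphi F\in\mathcal J$. Thus $|\varphi F|\le C_\varphi\sum|\varphi_iF|$ near $z_0$.

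Suppose that $z_n\to z_0$ and $\|F(z_n)\|>n\sum|\varphi_iF(z_n)|$. Then the sequence $nF(z_n)/\|F(z_n)\|$ is weakly bounded but not bounded, contradicting the uniform boundedness principle. □

PROOF OF LEMMA 2.1. Let $\tilde p_\theta$ be the joint density of the hidden and observed paths, with respect to Lebesgue measure for the initial states and Wiener measure for the increments. By Girsanov's formula, under the parameter $\theta$ each record contributes to $\partial_\theta\log\tilde p_\theta$ the term
$$-\frac1\varepsilon\big(\partial_\theta S_0^\theta(X_0)-E\,\partial_\theta S_0^\theta(X_0)\big)+\frac1\delta\int_0^T\partial_\theta b_\theta(X_t)\cdot dW_t+\frac1\delta\int_0^T\partial_\theta h_\theta(X_t)\cdot dV_t .$$
By (H1), the total has $L^q$ norm at most $Cs/\varepsilon$, for all $\theta\in B$. Integrating along a segment gives
$$\|\tilde p_\theta^{1/q}-\tilde p_{\theta'}^{1/q}\|_{L^q}\le Cs\varepsilon^{-1}|\theta-\theta'| .$$
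Now $p_\theta^{1/q}$ is the $L^q$ norm of $\tilde p_\theta^{1/q}$ in the hidden variables. So the triangle inequality gives the same bound for $\rho$. Since $q>p$, Kolmogorov's criterion provides a continuous version. □
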